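# DUAL CLUSTERING IN UNBOUNDED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Chekuri, Feder, and Motwani studied two ways of clustering a growing point set: fix the number of clusters and approximate their radius, or fix the radius and approximate their number. We ask what happens in Euclidean space when both constraints are relaxed slightly, and find that the dimension ceases to matter. Points that fit in $k$ unit balls can be covered online, deterministically, by $O(k\epsilon^{-4}\log^2(2k/\epsilon))$ balls of radius $1+\epsilon$, whatever the dimension and the number of points. Consequently, incremental clustering has performance ratio $1+\epsilon$ for the radius measure when $O_\epsilon(k\log^2 k)$ clusters are allowed. A polylogarithmic overhead is necessary: for every radius below $\sqrt2$, deterministic algorithms need $k(\log k)^{1-o(1)}$ clusters, even if they may move and merge them.

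**Key words.** dual clustering, incremental clustering, online unit covering, $k$-center, high dimension.

**AMS subject classifications.** 68W27, 68Q25, 68U05

## 1. Introduction.

We study the following question. Points of a Euclidean space of arbitrarily high dimension arrive one at a time, and $k$ unit balls suffice to cover them. How many balls of radius $1+\epsilon$ does it take to cover them online? We show that the answer is $k(\log k)^{\Theta(1)}$ for every fixed $\epsilon$ with $0<\epsilon<\sqrt2-1$.

The question lies between the two problems of Charikar et al. [10]. Their *incremental clustering* keeps exactly $k$ clusters, and their best deterministic ratio for the Euclidean radius tends to $6.83$ as the dimension grows. Their *dual clustering* keeps the radius exactly 1, and there the ratio must grow with the dimension. Their motivating data are document vectors, whose dimension is so large that they treat them as points of an arbitrary metric space. Our results show that such vectors are much easier to cluster, once a little slack is allowed in both parameters.

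**A Model for Relaxed Dual Clustering.** Let $B(x,\rho)$ denote a closed ball in $\Re^d$. In *$c$-dual clustering*, each point must be covered on arrival by a ball of radius $c$. Centers are arbitrary, and a ball never moves once it is opened. The *performance ratio* compares the number of opened balls with OPT, the least number of *unit* balls covering the input.

A point is a *miss* if it arrives outside all opened balls. We allow several balls to be opened at a miss. This adds no power, since each can be deferred until a point needs it.

In *incremental clustering with $K$ clusters*, a new point either joins a cluster or starts one, and two clusters are merged if their number exceeds $K$. The radius of a cluster is that of its smallest enclosing ball. We compare the largest radius with that of an optimal clustering into $k$ clusters.

Neither the slack nor the geometry can be dropped. For $c=1$, an adversary can force $d+1$ balls while OPT $=1$ [13]. Under the $\ell_\infty$ norm it can do so for every $c<2$, as follows. It first presents the origin. When the $j$th ball is opened, it picks a sign $s_j$ opposite to the $j$th coordinate of the center and presents $(2s_1,\dots,2s_j,0,\dots,0)$. Every point is a miss, and all lie within distance 1 of $(s_1,\dots,s_d)$.

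**Previous Work in Online Covering.** For $c=1$, Dumitrescu, Ghosh, and Tóth [13] improved the ratio $O(2^dd\log d)$ of [10] to $O(1.321^d)$. One can also discretize the space and use online set cover [2], and Dumitrescu and Tóth [14] use reweighting for integer points under $\ell_\infty$. All these bounds grow with $d$.

The closest dimension-free results concern one ball. They are the core-sets of Bădoiu, Har-Peled, and Indyk [5] and of Bădoiu and Clarkson [4], and the blurred ball cover of Agarwal and Sharathkumar [1], improved by Halldórsson, Matsakis, and Veselý [17]. The last two cover a stream by $\mathrm{poly}(1/\epsilon)$ balls, each at most $1+\epsilon$ times as large as its smallest enclosing ball. For $k$ balls, the core-set argument directly gives $(k/\epsilon)^{O(1/\epsilon)}$ (Section 2). We know of no earlier dimension-free bound that is nearly linear in $k$ for any $c<\sqrt2$.

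**Overview of Results.** Section 2 records what standard arguments give. Section 3 presents the Reweighting Algorithm, our main result. It does not need to know $k$, and it runs in polynomial time for fixed $\epsilon$. Section 4 turns it into an incremental algorithm with ratio $1+\epsilon$. Section 5 proves the lower bounds, using point sets built from multilinear forms over $\mathbb F_2$.

| Problem | Upper Bound | Lower Bound |
|---|---|---|
| Ratio for $c$-dual clustering | $O(\log^2k)$ | $\log k/(\log\log k)^{O(1)}$ |
| The same, randomized | $O(\log^2k)$ | $(\log k)^{\Omega(1)}$ |
| Clusters for incremental ratio $c$ | $O(k\log^2k)$ | $k\log k/(\log\log k)^{O(1)}$ |

FIG. 1.1. *Bounds for fixed $1<c<\sqrt2$. The constants depend only on $c$.*

We do not determine the exponent of $\log k$, which lies between 1 and 2 for deterministic algorithms. It is also open whether the running time can be made polynomial in $1/\epsilon$.

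## 2. Simple Algorithms.

We start from two known geometric facts, and include proofs of the forms we need.

LEMMA 2.1. *If $n$ points in a ball of radius $\rho$ have pairwise squared distances at least $2\kappa$, where $\kappa>\rho^2$, then $n\le\kappa/(\kappa-\rho^2)$.*

*Proof.* With the center as origin,
$$n(n-1)\kappa\le\sum_{i<j}\|x_i-x_j\|^2\le n\sum_i\|x_i\|^2\le n^2\rho^2. \qquad\square$$

Hence for $c>\sqrt2$, centering a ball at each miss has ratio at most $c^2/(c^2-2)$. For smaller radii we center balls at averages of misses. Throughout Sections 2 and 3, fix $0<\epsilon\le1$ and put
$$a=1+\epsilon/2,\qquad c=1+\epsilon,\qquad L=\lfloor 9/\epsilon\rfloor .$$

DEFINITION 2.2. *The* location *of a sequence $q_1,\dots,q_j$ is $z_j=S_j^{-1}\sum_{i\le j}i\,q_i$, where $S_j=j(j+1)/2$. The sequence is a* chain *if $\|q_i-z_{i-1}\|>a$ for $2\le i\le j$.*

The next lemma is a version of the core-set argument of [4, 5].

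LEMMA 2.3. *A chain contained in a unit ball has length at most $L$.*

*Proof.* Take the center of the ball as origin. For $i\ge2$ we have $z_i=(1-\eta)z_{i-1}+\eta q_i$ with $\eta=2/(i+1)$, so
$$\|z_i\|^2=(1-\eta)\|z_{i-1}\|^2+\eta\|q_i\|^2-\eta(1-\eta)\|q_i-z_{i-1}\|^2 .$$
Multiplying by $S_i$ and using $i(i-1)/(i+1)\ge i-2$ gives
$$S_i\|z_i\|^2\le S_{i-1}\|z_{i-1}\|^2+i-(i-2)a^2 .$$
This also holds for $i=1$, with $S_0=0$. Summing over $i\le j$ yields $(a^2-1)S_j\le2a^2j$. Thus $j+1\le4a^2/(a^2-1)\le9/\epsilon$. □

Suppose we open a ball at the location of every subsequence of at most $L$ misses. The misses in each optimal ball then form a chain, so there are at most $kL$ misses and at most $(kL)^L$ balls. The task is to open far fewer of these balls without causing many more misses.

## 3. The Reweighting Algorithm.

The algorithm keeps weights on these locations and rounds the weights to a set of balls. Doubling weights is a familiar device [9, 11, 18], as is rounding them online with a potential function [2]. The potential of [2], however, is a sum over a known finite set of possible requests, whereas ours may be any points of $\Re^d$.

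We therefore describe the rounding first. It combines the perceptron argument [20] with the method of Ben-David, Pál, and Shalev-Shwartz [8] for turning a mistake bound into a small family of experts. See [3] for a related use in sampling.

Suppose a set $A(\sigma)\subseteq\Re^d$ is assigned to each finite sequence $\sigma$ of points. We think of it as a guess at a ball around an unknown point $x$. Say that $z$ *refutes $\sigma$ for $x$* if
$$z\in B(x,a)\setminus A(\sigma)\qquad\text{or}\qquad z\in A(\sigma)\setminus B(x,c).$$

LEMMA 3.1. *Let $M=\lfloor1185/\epsilon^2\rfloor$. The sets $A(\sigma)$ can be defined so that the following holds for every $x$: if each $z_i$, $1\le i\le j$, refutes $(z_1,\dots,z_{i-1})$ for $x$, then $j\le M$.*

*Proof.* The empty sequence is assigned the empty set. For a nonempty sequence, take $z_1$ as origin and write $\psi(z)=(-2z,1)\in\Re^{d+1}$. We keep a vector $\theta\in\Re^{d+1}$, equal to 0 for the sequence $(z_1)$, and let
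$$A=\{z:\ \|z\|\le2a,\ \ \|z\|^2+\langle\theta,\psi(z)\rangle\le(a^2+c^2)/2\}.$$
Put $\gamma=\epsilon/2$. When a point $z$ is appended, we add $(\gamma/37)\psi(z)$ to $\theta$ if $z\in A$, and subtract it otherwise.

Now consider a sequence of refutations for $x$. The first shows that $\|x\|\le a\le3/2$. So $\theta^*=(x,\|x\|^2)$ satisfies $\|\theta^*\|^2<8$, and $\|z\|^2+\langle\theta^*,\psi(z)\rangle=\|z-x\|^2$ for all $z$.

Every later refuting point $z$ has $\|z\|\le2a$, and hence $\|\psi(z)\|^2\le37$. Since $(c^2-a^2)/2\ge\gamma$, the quantity $\langle\theta^*-\theta,\psi(z)\rangle$ is at least $\gamma$ if $z\in A$, and at most $-\gamma$ otherwise. In both cases the update decreases $\|\theta^*-\theta\|^2$ by at least $\gamma^2/37$. Therefore $j-1\le8\cdot37/\gamma^2=1184/\epsilon^2$. □

LEMMA 3.2. *Suppose that in round $t=1,2,\dots$ we are given a finite nonempty set $Z_t\subseteq\Re^d$, containing the earlier sets, and a nonnegative measure $\nu_t$ on $Z_t$. We can deterministically choose, in round $t$, at most $\lceil\nu_t(Z_t)\rceil$ points of $Z_t$ so that the following holds for all $t$ and all $x\in\Re^d$. If no point chosen up to round $t$ lies in $B(x,c)$, then*
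$$\sum_{u\le t}\nu_u(B(x,a))\le\ln2+M\ln(4t^2|Z_t|).$$

*Proof.* A *history* up to round $t$ is a tuple $(\sigma_1,\dots,\sigma_t)$ of total length at most $M$, where $\sigma_u$ is a possibly empty sequence of points of $Z_u$. Let $A_u$ be the set assigned to the concatenation $\sigma_1\cdots\sigma_u$. The *value* of the history is
$$\prod_{u\le t}(4u^2|Z_u|)^{-|\sigma_u|}\;e^{\nu_u(A_u)}\;\mathbf 1[\text{no point chosen in round $u$ lies in }A_u].$$
Let $\Phi_t$ be the sum of these values, so $\Phi_0=1$.

In round $t$, first extend the histories in all possible ways, including only the new factor $(4t^2|Z_t|)^{-|\sigma_t|}$. This multiplies the sum by at most $\sum_{j\ge0}(4t^2)^{-j}$.

Next choose $n=\lceil\nu_t(Z_t)\rceil$ points, one at a time. Choosing $z$ multiplies each term by $e^y\,\mathbf 1[z\notin A_t]$, where $y=\nu_t(A_t)/n$. If $z$ were drawn with probability proportional to $\nu_t$, this factor would have expectation at most $e^y(1-y)\le1$. So some $z$ does not increase the sum, and we choose it. After $n$ choices the sum is $\Phi_t$. By Wallis's product,
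$$\Phi_t\le\prod_{u\ge1}\Big(1-\frac1{4u^2}\Big)^{-1}=\frac\pi2<2 .$$

Given $x$, build a history as follows. In round $u$, keep appending points of $Z_u$ that refute the current sequence for $x$, until there are none. By Lemma 3.1 the total length is at most $M$. For every $u$ we have
$$Z_u\cap B(x,a)\subseteq Z_u\cap A_u\subseteq B(x,c).$$
If no chosen point lies in $B(x,c)$, all the indicators equal 1. The value of this history is then at least $(4t^2|Z_t|)^{-M}\exp\sum_{u\le t}\nu_u(B(x,a))$, and it is at most 2. □

We now describe the algorithm. Let $p_1,p_2,\dots$ be its misses. A *candidate* is a nonempty subsequence of at most $L$ misses. It has a location, given by Definition 2.2, and a weight. The empty sequence has no location, and has weight 1 forever.

Let $Z_t$ be the set of locations after the $t$th miss, so $|Z_t|\le t^L$. Let $w_t$ be the measure that the weights then place on $Z_t$, with $w_0=0$. Put $K_t=1+M\ln(4t^{L+2})$ and $K_0=0$. Covered points are ignored, and the miss $p_t$ is handled in three steps.

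1. For every existing sequence $\tau$ of length less than $L$, including the empty one, create the candidate $(\tau,p_t)$. Give it the weight of $\tau$ divided by $2t$.
2. Double the weight of every *old* candidate located in $B(p_t,a)$.
3. Run round $t$ of Lemma 3.2 with $\nu_t=K_tw_t-K_{t-1}w_{t-1}$. Open balls of radius $c$ at the chosen points and at $p_t$.

Neither the weights nor $K_t$ ever decrease, so $\nu_t$ is nonnegative.

LEMMA 3.3. *For every $t$, we have $w_{t-1}(B(p_t,a))<1$ and $w_t(Z_t)\le2t$.*

*Proof.* The first claim is trivial for $t=1$. For $t>1$ the point $p_t$ is uncovered after round $t-1$, so Lemma 3.2 gives $K_{t-1}w_{t-1}(B(p_t,a))<K_{t-1}$.

For the second claim, by induction the total weight before step 1 is at most $2t-1$, counting the empty sequence. So step 1 adds at most 1. Step 2 adds less than 1 by the first claim. □

LEMMA 3.4. *If there have been $m\ge1$ misses, then any unit ball contains at most $3L\log_2(2m)$ of them.*

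*Proof.* We follow a chain $\tau$ inside the ball, initially empty. Consider a miss $p_t$ in the ball. If $\tau$ is empty, or its location is farther than $a$ from $p_t$, replace $\tau$ by $(\tau,p_t)$. By Lemma 2.3 the new chain has length at most $L$, so it is created in step 1. Otherwise keep $\tau$, whose weight is doubled in step 2.

The weight we follow starts at 1. It decreases only at replacements, of which there are at most $L$, each dividing it by at most $2m$. By Lemma 3.3 it is less than 1 just before each of the doublings above. If there are $j\ge1$ such doublings, then $2^{j-1}(2m)^{-L}<1$. The ball thus contains at most $L+1+L\log_2(2m)$ misses. □

THEOREM 3.5. *In every dimension, the Reweighting Algorithm covers any sequence with* OPT $\le k$ *by $O(k\epsilon^{-4}\log^2(2k/\epsilon))$ balls of radius $1+\epsilon$.*

*Proof.* Lemma 3.4 gives $m\le3kL\log_2(2m)$, so $m=O(kL\log(kL))$. By Lemma 3.3, the number of balls is at most
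$$\sum_{t\le m}\big(2+\nu_t(Z_t)\big)\le2m+2mK_m=O\big(kL^2M\log^2(kL)\big).\qquad\square$$

There are at most $(1+t^{L+1})^M$ histories in round $t$. A miss therefore takes $d\,(2k/\epsilon)^{O(\epsilon^{-3})}$ operations on reals. Any other point takes one distance computation per opened ball.

## 4. The Incremental Algorithm.

When the optimal radius is unknown, we guess it in phases, as the Doubling Algorithm of [10] does. As in [16, 19], the guesses are closely spaced, and an old cluster is treated as a point once it is small enough. Let $R^*$ denote the optimal radius for $k$ clusters on the points seen so far.

Put $\delta=\epsilon/4$, where $0<\epsilon\le1$. Let $N\ge k$ be the bound of Theorem 3.5 for $k$ and $\delta$, and let $J$ be least with $(1+\delta)^J\ge3/\delta$.

Until $k+1$ distinct points have arrived, only identical points share a cluster. At that time, let $R_0$ be half the least distance between distinct points, put the $k+1$ clusters in a queue, and start phase 1. Each later point enters the queue as a singleton.

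Phase $i$ runs a fresh copy of the Reweighting Algorithm, with parameter $\delta$ and unit length $R_i=(1+\delta)^iR_0$. Each ball of the copy owns a cluster, initially empty. When the phase starts, the nonempty clusters of phase $i-J$, if any, enter the queue.

While the queue is nonempty, we take its first cluster $C$ and give one point $p\in C$ to the copy. If this would bring the copy above $N$ balls, we cancel the step and start phase $i+1$. Otherwise we remove $C$ from the queue and merge it into the cluster of a ball containing $p$.

LEMMA 4.1. *During phase $i$ we have $R_{i-1}\le R^*$, and the clusters of phase $i$ have radius at most $(1+2\delta)R_i$.*

*Proof.* Two of the first $k+1$ distinct points share an optimal cluster, so $R_0\le R^*$. A copy receives only input points, so by Theorem 3.5 phase $i$ can end only if $R_i<R^*$.

By induction, a queued cluster has diameter zero or at most $2(1+2\delta)R_{i-J}\le\delta R_i$. It meets the ball of radius $(1+\delta)R_i$ to which it is assigned, and the radius bound follows. □

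THEOREM 4.2. *In every dimension, there is a deterministic incremental algorithm with $O(k\epsilon^{-5}\log(2/\epsilon)\log^2(2k/\epsilon))$ clusters and performance ratio $1+\epsilon$ for the radius measure.*

*Proof.* A phase with $R_i\ge R^*$ does not end, so the queue empties after each arrival. Only the last $J$ phases then own clusters, so there are at most $JN$. Their radius is at most $(1+2\delta)(1+\delta)R^*\le(1+\epsilon)R^*$.

To use only one merge per arrival, maintain a refinement of this clustering. Whenever the refinement has $JN+1$ clusters, two of them lie in the same cluster of the original clustering, and we merge those two. □

COROLLARY 4.3. *The same algorithm has performance ratio $\sqrt2(1+\epsilon)$ for the diameter measure.*

*Proof.* By Jung's theorem, a Euclidean set of diameter 1 has radius at most $1/\sqrt2$. □

Between arrivals it suffices to store the balls, one point of each cluster, and the misses of the current phase, since the weights can be recomputed from the misses. This gives a one-pass bicriteria algorithm for Euclidean $k$-center that retains $O_\epsilon(k\log^2k)$ vectors.

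## 5. Lower Bounds.

Fix $1\le c<\sqrt2$ and an integer $r\ge1$ with $\kappa=2-2^{-r}>c^2$. Put $T=\lfloor\kappa/(\kappa-c^2)\rfloor^2$. We build a point set in which many lines fit in unit balls, while no ball of radius $c$ covers more than $T$ lines do. The construction is related to the short code [7] and to the use of rank in list decoding interleaved codes [15].

Let $m$ be large. Let $V$ be the space of symmetric $r$-linear forms on $\mathbb F_2^m$, and let $D=\dim V\le m^r$. Call a form *pure* if it is $\lambda(y_1)\cdots\lambda(y_r)$ for a nonzero linear form $\lambda$. There are $2^m-1$ pure forms, so $D\ge m$.

The *weight* of a set of forms is $2^r$ times the probability that one of them is nonzero at a uniform $y\in(\mathbb F_2^m)^r$. A pure form has weight 1.

LEMMA 5.1. *Every two-dimensional subspace of $V$ has weight at least $\kappa$.*

*Proof.* We claim that a nonzero $r$-linear form $g$, symmetric or not, has weight at least 1, and at least $3/2$ unless it is a product of linear forms. This is clear for $r=1$. For $r>1$, consider the linear map $y_1\mapsto g(y_1,\cdot,\dots,\cdot)$. If its rank is at least 2, it is nonzero with probability at least $3/4$, and induction gives weight at least $3/2$. If its rank is 1, then $g=\lambda(y_1)g'(y_2,\dots,y_r)$, and we apply induction to $g'$.

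Over $\mathbb F_2$ the factors of a nonzero product are unique, so a symmetric product is pure. The weight of a two-dimensional subspace is half the sum of the weights of its three nonzero members. If at most one is pure, this is at least 2. If two are pure, their linear forms are independent, and the weight is $2^r(2\cdot2^{-r}-4^{-r})=\kappa$. □

For an integer $b\ge D$, let $X=V^b$, $s=2^b$, and $n=|X|/s$. Each $x\in X$ has a value $x(y)\in\mathbb F_2^b$ at every $y$. Using orthonormal vectors $e_{y,v}$, we identify $x$ with the Euclidean point
$$2^{(r-mr)/2}\sum_y e_{y,x(y)} .$$
The squared distance between $x$ and $x'$ is twice the weight of the span of the $b$ components of $x-x'$. We call the dimension of this span the *rank* of $x-x'$. The elements of rank 1 are $u\otimes v=(v_1u,\dots,v_bu)$, with $0\ne u\in V$ and $0\ne v\in\mathbb F_2^b$.

DEFINITION 5.2. *A* long line *with direction $u\neq0$ is a set $\{x+u\otimes v:v\in\mathbb F_2^b\}$. A* short line *is a set $\{x+u\otimes v:u\in V\}$ with $v\ne0$.*

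Long lines have $s$ points, and short lines have $2^D\le s$. The $n$ long lines of one direction partition $X$. Two distinct lines share at most two points, and two distinct long lines share at most one.

LEMMA 5.3. *A long line with pure direction lies in a unit ball. A set $C\subseteq X$ of radius at most $c$ is covered by $T$ lines.*

*Proof.* The points of a long line with pure direction $u$ have the same value at every $y$ with $u(y)=0$. Keeping only those terms of the sum gives a center at distance 1 from all of them.

By Lemmas 2.1 and 5.1, a subset of $C$ whose pairwise differences have rank at least 2 has at most $\sqrt T$ points. Take a maximal such subset. Every other point of $C$ is $x+u\otimes v$ for one of its members $x$.

For fixed $x$, the pairs of nonzero $u,v$ with $x+u\otimes v\in C$ form a bipartite graph. Two disjoint edges give points whose difference has rank 2, so a matching has at most $\sqrt T$ edges. By König's theorem, $\sqrt T$ vertices cover the edges. Hence $\sqrt T$ lines through $x$ cover $x$ and all these points. □

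Fix $f=2^{m-1}$ pure directions. Let $\mathcal L_i$ be the set of long lines of the $i$th direction, and let $\mathcal L=\bigcup_i\mathcal L_i$.

The next lemma finds points that are cheap to cover fractionally but expensive to cover with lines. Its proof replaces a sparse random set by a dense one, in the spirit of Conlon and Gowers [12]. It controls the union bound by sampling, as in the container method [6, 21].

LEMMA 5.4. *Let $b=10fm$ and $\beta=1/(1000D)$, with $m$ sufficiently large. There is a set $S\subseteq\mathcal L$ of at most $2n$ lines with the following property. Call a point* rich *if it lies on at least $f/8$ lines of $S$. Then any family of at most $\beta n$ lines leaves more than $n$ rich points uncovered.*

*Proof.* Put each line of $\mathcal L$ in $S$ independently with probability $1/f$. Let $\zeta=f^{-2f}$, and note that $s=(2f)^{10f}$. We first prove that for any fixed $U\subseteq X$ with $|U|\ge0.9|X|$,
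$$\Pr\big[\,U\text{ has fewer than }\zeta|X|\text{ rich points}\,\big]\le2^fe^{-n/128}.\tag{5.1}$$

For sets $A_j\subseteq\mathcal L_j$, let $\Psi(A_1,\dots,A_f)$ count the points of $U$ on at least $f/8$ lines of $\bigcup_jA_j$. For each $i$ we can write
$$\Psi=\Psi_0+\sum_{\ell\in A_i}h(\ell),$$
where $h(\ell)$ counts the points of $U\cap\ell$ on exactly $f/8-1$ lines of $\bigcup_{j\ne i}A_j$. Both $\Psi_0$ and $h$ are nonnegative and do not depend on $A_i$. Call $Q\subseteq\mathcal L_i$ a *top set* if $|Q|=n/4$ and $h(\ell)\ge h(\ell')-\zeta s$ for all $\ell\in Q$ and $\ell'\in\mathcal L_i\setminus Q$.

*Step 1: few top sets suffice.* We find a family $\mathcal Q_i$ of at most $e^{n/(64f)}$ sets, depending only on $U$, that contains a top set for every choice of the $A_j$.

Fix the $A_j$, and let $R$ contain each line of $\mathcal L$ independently with probability $p=f^{-3}$. Among the points counted by $h(\ell)$, count those whose other $f-1$ lines in $\mathcal L$ all belong to $R$. Let $\hat h(\ell)$ be this count divided by $p^{f-1}$. Distinct points of $\ell$ share no other line of $\mathcal L$, so the count is a sum of at most $s$ independent indicators. Hoeffding's inequality gives
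$$\Pr\big[|\hat h(\ell)-h(\ell)|>\zeta s/2\big]\le2\exp(-s\zeta^2p^{2f}/2)=2\exp(-2^{10f-1}).$$
This is $o(1/n)$, because $\log_2n\le10Dfm$. Also $|R|\le2n/f^2$ with probability at least $1/2$.

So for some $R$ with $|R|\le 2n/f^2$, all $n$ errors are at most $\zeta s/2$. The $n/4$ lines with the largest $\hat h$, with ties broken in a fixed order, then form a top set. This set is determined by $R$ and $R\cap\bigcup_{j\ne i}A_j$. The number of such pairs is at most $(ef^3)^{2n/f^2}\le e^{n/(64f)}$.

*Step 2: most directions are good.* Call $i$ *good* if $|S\cap Q|\ge n/(8f)$ for all $Q\in\mathcal Q_i$. By the Chernoff bound, a given $Q$ fails with probability at most $e^{-n/(32f)}$. So each direction is bad with probability at most $e^{-n/(64f)}$, independently of the others. The probability that at least $f/2$ directions are bad is at most $2^fe^{-n/128}$.

*Step 3: passing to dense sets.* Suppose at least $f/2$ directions are good. Start with $A_j=S\cap\mathcal L_j$, and replace the sets one at a time. If $i$ is bad, replace $A_i$ by the empty set. If $i$ is good, replace it by $\mathcal L_i\setminus Q$, where $Q\in\mathcal Q_i$ is a top set for the current tuple.

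In the good case let $H=\max_{\ell\in\mathcal L_i\setminus Q}h(\ell)$. Then
$$\Psi_{\rm old}\ge\Psi_0+\frac n{8f}(H-\zeta s),\qquad\Psi_{\rm new}\le\Psi_0+nH .$$
Thus $\Psi_{\rm new}\le8f\Psi_{\rm old}+\zeta|X|$, and this holds trivially in the bad case. After all $f$ replacements,
$$\Psi_{\rm final}\le(8f)^f\big(\Psi_{\rm initial}+\zeta|X|\big).$$

At the end, the average point of $X$ lies on at least $3f/8$ lines of $\bigcup_jA_j$, and no point lies on more than $f$. So at least $2/7$ of the points lie on at least $f/8$ of them, and $\Psi_{\rm final}\ge(2/7-0.1)|X|\ge|X|/6$. For large $f$ this gives $\Psi_{\rm initial}\ge\zeta|X|$, proving (5.1).

*Step 4: the union bound.* There are fewer than $2^Dn$ long lines. Hence there are at most $(e2^D/\beta)^{\beta n}\le e^{n/1000}$ families of at most $\beta n$ long lines. Each leaves a set $U$ of size at least $0.9|X|$ uncovered.

By (5.1), with probability $1-o(1)$ every such $U$ has at least $\zeta sn>(2^D+1)n$ rich points. The short lines of a family cover at most $2^Dn$ of these. Finally, $|S|\le2n$ with probability at least $1/2$. □

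A *merging algorithm* maintains a partition of the points seen so far, and never separates two points once they share a cluster. This includes incremental algorithms. It also includes dual algorithms, if each point is assigned on arrival to a ball covering it.

THEOREM 5.5. *For infinitely many $k$ the following holds in a Euclidean space of suitable dimension. A deterministic merging algorithm that keeps radius at most $c$ on all sequences with* OPT $\le k$ *must, on one of them, use*
$$\Omega\!\left(\frac{k\log k}{(\log\log k)^{3r+1}}\right)$$
*clusters.*

*Proof.* Use Lemma 5.4, and put $k=33nD/f$.

Any set of at most $2^{D+1}n$ rich points has OPT $\le k$. To see this, select each line of $S$ with probability $16D/f$. In expectation, at most $32nD/f$ lines are selected, and at most $2^{D+1}e^{-2D}n\le n/f$ of the points are left over. Each selected line and each leftover point needs one unit ball.

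Suppose that the algorithm never uses more than $\beta n/(2T)$ clusters on such a set. Call a line *heavy* if it contains more than $2T$ points of one cluster. A heavy line stays heavy. It must be one of the $T$ lines covering that cluster, since distinct lines share at most two points. So there are at most $\beta n/2$ heavy lines.

Call a presented point *loose* if it lies on no heavy line. A cluster has at most $2T^2$ loose points, so there are at most $T\beta n\le n$ in all. Call a long line *crowded* if it contains at least $\Delta=2^{D+1}/\beta$ loose points. Each point lies on fewer than $2^D$ long lines, so at most $\beta n/2$ lines are crowded.

The adversary always presents a new rich point that lies on no heavy or crowded line. Lemma 5.4 supplies more than $n$ rich points off these lines, and those already presented are loose. So the adversary can continue for $2^{D+1}n$ steps.

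No line ever contains more than $\Delta$ loose points, even just after an arrival. Indeed, crowded lines are avoided, and short lines have only $2^D$ points. A point ceases to be loose only when a line through it becomes heavy. The number of presented points is therefore at most $n+(\beta n/2)\Delta=(2^D+1)n$, a contradiction.

So the algorithm uses more than $\beta n/(2T)=\Omega(kf/D^2)$ clusters. The theorem follows from $2^m\le\log_2k\le10Dfm$ and $D\le m^r$. □

The same point sets show that randomization does not give a constant ratio.

THEOREM 5.6. *For infinitely many $k$, in a Euclidean space of suitable dimension, every randomized algorithm for $c$-dual clustering has expected ratio at least $(\log k)^{1/(2r)-o(1)}$ on some fixed sequence with* OPT $\le k$.

*Proof.* Take $b=D$ and $k=n$. The lines of one pure direction cover $X$, so always OPT $\le k$. Let $Y$ contain each point of $X$ independently with probability $1/s$, and present $Y$ in random order. By Yao's principle it suffices to compare the expected costs of OPT and of a deterministic algorithm that opens one ball per miss.

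A ball covers at most $Ts$ points of $X$. During the first $\lfloor n/(2T)\rfloor$ arrivals, at most half of $X$ is covered, so each arrival is a miss with conditional probability at least $1/2$. Since $|Y|\ge n/2$ with probability at least $1/2$, the algorithm has expected cost $\Omega(n)$.

Let $j=\lfloor m/(2\log_2m)\rfloor$, and call a line of $\mathcal L$ *full* if it contains exactly $j$ points of $Y$. Given $x\in Y$, its $f$ lines in $\mathcal L$ are full independently, each with probability
$$q=\binom{s-1}{j-1}s^{1-j}(1-1/s)^{s-j}\ge\frac{(j-1)^{1-j}}e\ge j^{-j}\ge2^{-m/2}.$$
The expected number of full lines is $nfq/j$.

Select each full line independently with probability $(\ln j)/(fq)\le1$. In expectation $n(\ln j)/j$ lines are selected, and at most $n/j$ points of $Y$ are left over. The ratio is therefore $\Omega(j/\log j)=\Omega(m/\log^2m)$, while $\log_2k\le D^2\le m^{2r}$. □
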